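# A Short Proof of the Approximation Guarantee for Ridge-Exchange Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampled Ridge-Exchange Local Search (SRE-LS) is a recent algorithm for sparse linear regression. In $O((nd+nk^2)\log(1/\delta))$ time and with probability at least $1-\delta$, it finds $k$ columns whose residual is within a factor $14/\rho$ of the optimum, where $\rho$ is the response-orthogonal regularity. The known proof combines Hall's theorem, a union bound over subsets, a two-regime estimate of exchange scores, and an integral comparison. We prove the same theorem for the same algorithm from one collision probability, one weighted Cauchy–Schwarz inequality, and a telescoping sum. The proof is self-contained, gives better constants, and shows that two of the algorithm's three random permutations are unnecessary.

## 1 Introduction

Sparse linear regression asks for a good linear fit that uses few features. It underlies variable selection in statistics and sparse approximation in signal processing, and solving it exactly is NP-hard (Natarajan, 1995).

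**Sparse Linear Regression Problem.** The input is a nonzero matrix $A\in\mathbb R^{n\times d}$, a nonzero response $b\in\mathbb R^n$, and an integer $1\le k\le\min\{n,d\}$. The task is to select $k$ columns whose least-squares residual is close to
$$f^\star=\mathrm{OPT}_k(A,b)=\min_{\|x\|_0\le k}\|Ax-b\|_2 .$$

Local search approaches this task by exchanging one column at a time. Its guarantees have usually required restricted isometry or restricted strong convexity (Jain et al., 2011; Fujii, 2020; Axiotis & Sviridenko, 2021). Anonymous (2026) introduced SRE-LS, which makes exchanges on a ridge objective and inspects only one of $4k$ candidate groups per round. Their main theorem (their Theorem 3.6) gives a $14/\rho$ approximation without either assumption. We know of no other proof of it.

The difficulty is that the groups are drawn once and then reused, so the current support depends on them. The original proof first shows that the columns of a comparison support can, with good probability, be matched to distinct groups. It conditions on this event, bounds the total exchange score below by a piecewise quadratic function of a truncated energy gap, and solves the resulting recurrence by integration.

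### 1.1 Our Contributions

We show that neither the matching nor the energy gap is needed. Comparison columns may share a block of the random partition, provided that each is weighted by the reciprocal of the number sharing it. The ridge energy is an inner product, and Cauchy–Schwarz moves the cost of these weights onto the *fixed* comparison vector. There the cost can be averaged without regard to the history of the search.

- We prove the main theorem of Anonymous (2026) for the unchanged algorithm, with the same factor, confidence, and running time (Theorem 3.3). No result of that paper is assumed. Table 1 lists the steps that are replaced.
- The proof gives the unconditional bound $30(f^\star/\rho)^2$ on the expected squared residual of one run. It remains valid when the groups come from a single permutation.
- As an independent supplement, we shorten the rational construction in the accompanying hardness theorem (Theorem 3.4).

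**Table 1:** The two proofs of the approximation guarantee.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Random groups | Hall's theorem, union bound, binomial estimates, conditioning | Two columns collide with probability at most $1/(4k)$ |
| Sparse comparison | Balancing missing against surplus columns, truncated gap, completing a square | Cauchy–Schwarz |
| Convergence | Jensen's inequality, two regimes, integral comparison | Telescoping sum |
| Permutations needed | Three | One |
| Success bound for one run | $597/800$ | $5/6$ |

**Remark 1.1.** The algorithm and the parameter $\rho$ are due to Anonymous (2026). We keep, and reprove, their trial vector for one exchange, their deletion formula, their bound on the optimal coefficients, and their operation count. The new part is the passage from one exchange to $k$ sampled rounds.

### 1.2 Other Related Work

Writing a squared residual as an inner product with the target is the classical first step in analyzing orthogonal greedy approximation (DeVore & Temlyakov, 1996). Barron et al. (2008, Theorem 2.3) then split the target into a comparison function and an error. We borrow this idea for the ridge energy. Telescoping the reciprocals of expected objective values is standard for randomized coordinate descent (Nesterov, 2012), and our collision count is the usual one from hashing (Carter & Wegman, 1979).

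Replacement steps that discard the smallest coefficient appear in Shalev-Shwartz et al. (2010), and the score used by SRE-LS has the form of the non-oblivious score of Fujii (2020). Sampling about $d/k$ candidates per round is familiar from stochastic greedy selection (Mirzasoleiman et al., 2015), where every sample is fresh. Lu & Mazumder (2020) analyze greedy coordinate descent within a random cell of a fixed partition, without deletions. For sparse ridge regression, Yi & Li (2026) obtain rank-dependent approximation ratios by sparsifying a convex relaxation.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $[d]=\{1,\dots,d\}$, and $e^j$ is the $j$th standard basis vector. Scaling every nonzero column of $A$ to unit length gives $U=[u_1,\dots,u_d]$. We write $U_S$ for the submatrix with columns in $S$. Scaling does not change column spans, so the residual of a support is
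$$f(S)=\min_w\|A_Sw-b\|=\min_w\|U_Sw-b\|.$$

Let $P$ be the orthogonal projection onto $b^\perp$. The *response-orthogonal regularity* is
$$\rho=\min\{\sigma_{\min}(PU_S):\ 1\le |S|\le k,\ \operatorname{rank}U_S=|S|\}.$$
Taking a single nonzero column shows that $\rho\le1$. The running time of SRE-LS counts arithmetic operations, and $\log(1/\delta)$ in a time bound is understood to be at least one.

## 3 Local Search for Sparse Linear Regression

This section recalls the algorithm and states the results. Complete proofs are in the appendices.

### 3.1 Algorithm Overview

Let $\Phi(z)=\|Uz-b\|^2+\|z\|^2$. The *ridge energy* $\mathcal E(S)$ is the minimum of $\Phi$ over vectors supported on $S$. With $R_S=(U_S^\top U_S+I)^{-1}$, the minimizer $x^S\in\mathbb R^d$ equals $R_SU_S^\top b$ on $S$ and zero elsewhere. Clearly $f(S)^2\le\mathcal E(S)$, and $\mathcal E(S)>0$ because $b\ne0$.

**Algorithm 1: SRE-LS (Anonymous, 2026).** Ties are broken by any fixed rule.

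1. Start from any $S\subseteq[d]$ of size $k$. Put $m=\lceil d/(4k)\rceil$ and draw independent uniform permutations $\pi_1,\pi_2,\pi_3$ of $[4km]$. For $s\in[4k]$, form the group
$$\mathcal B_s=\{h\in[d]:\ \lceil\pi_\ell(h)/m\rceil=s\text{ for some }\ell\}.$$
2. For $t=0,\dots,k-1$:
   - Set $x=x^S$ and $r=b-Ux$, and choose $q\in S$ minimizing $x_q^2$.
   - Draw $s_t\in[4k]$ uniformly and independently. For each $h\in\mathcal B_{s_t}\setminus S$, compute
   $$c_h=\langle u_h,r\rangle,\qquad \chi_h=\lambda_{\max}\big(U_{\{q,h\}}^\top U_{\{q,h\}}+I\big),\qquad \Gamma_h=\frac{c_h^2}{\chi_h}-\chi_hx_q^2 .$$
   - If some score $\Gamma_h$ is positive, take $h$ with the largest score and put $\mathcal A=S\cup\{h\}$. Replace $S$ by $\mathcal A\setminus\{j\}$, where $j\in\mathcal A$ minimizes $(x^{\mathcal A}_j)^2/(R_{\mathcal A})_{jj}$.
3. Return $S$ and its least-squares coefficients.

We denote the support after $t$ rounds by $S_t$. It always has size $k$.

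### 3.2 Support Replacements

For any nonempty support $S$, write $x=x^S$, $r=b-Ux$, and $c=U^\top r$. The normal equations say that $c_j=x_j$ for $j\in S$. Hence $\langle Ux,r\rangle=\|x\|^2$, and
$$\mathcal E(S)=\|r\|^2+\|x\|^2=\langle b,r\rangle. \tag{1}$$

The analysis needs only one fact about the exchange rule: a column's correlation with the residual is controlled by the current coefficients and by the progress available in its group.

**Lemma 3.1.** *Fix the groups and the support $S$ at the start of a round. Let $\Delta_s$ be the decrease in ridge energy if the round draws group $s$. Then $\Delta_s\ge0$, and*
$$c_h^2\le x_h^2+\frac9k\|x\|^2+3\Delta_s\qquad\text{for every }h\in\mathcal B_s. \tag{2}$$

### 3.3 Analysis of Sampled Exchanges and Residual Approximation

Substituting $b=(b-Uy)+Uy$ into (1) expresses the energy through the correlations $c_h$ on the support of a comparison vector $y$. A weighted sum of (2) bounds these correlations and gives the following estimate.

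**Lemma 3.2.** *For every fixed $y$ with $\|y\|_0\le k$,*
$$\mathbb E\,\mathcal E(S_k)\le\frac{11}5\Big(\|Uy-b\|^2+\frac{25}2\|y\|^2\Big),$$
*where the expectation is over all random choices of Algorithm 1.*

Choosing $y$ to be an optimal solution yields the main theorem. As in the original proof, the confidence $1-\delta$ comes from independent repetition.

**Theorem 3.3.** *Let $\rho>0$ and $\delta\in(0,1)$. One run of Algorithm 1 takes $O(nd+nk^2)$ time and satisfies $\mathbb E f(S_k)^2\le30(f^\star/\rho)^2$. The best support $\widehat S$ from $\lceil\log_6(1/\delta)\rceil$ independent runs has size $k$ and, with probability at least $1-\delta$, satisfies*
$$f(\widehat S)\le\frac{14}{\rho}\,\mathrm{OPT}_k(A,b).$$
*The total time is $O((nd+nk^2)\log(1/\delta))$.*

### 3.4 Hardness of Approximation

Anonymous (2026, Theorem 3.7) also showed that the order $1/\rho$ cannot be improved. This result plays no role in the proof of Theorem 3.3.

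**Theorem 3.4.** *Let $\alpha(t)=o(1/t)$ as $t\to0$. Suppose that a randomized polynomial-time algorithm finds, with probability at least $2/3$, at most $k$ columns with residual at most $\alpha(\rho)f^\star$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if the inputs are restricted to rational instances with unit columns, $\|b\|=1$, $\rho>0$, and $k\ge2$ part of the input.*

Appendix B follows their reduction from Max $k$-Cover. It pads squared column norms to perfect squares, which removes the dyadic approximation and the rational parametrization of the circle. It also needs no duplicated columns.

## 4 Conclusion

The guarantee for SRE-LS follows from the identity (1), the one-round inequality (2), and a pairwise collision bound. The proof uses only the blocks of $\pi_1$, so the other two permutations may be omitted. The same argument applies to any energy-nonincreasing exchange rule that satisfies (2).

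## A Proofs for SRE-LS

### A.1 One round

**Proof of Lemma 3.1.** For any support $S$ and any $v\in\mathbb R^d$, expanding the squares gives
$$\Phi(x+v)=\mathcal E(S)+2\langle x-c,v\rangle+\|Uv\|^2+\|v\|^2. \tag{3}$$

Let $h\notin S$ and $\mathcal A=S\cup\{h\}$. For $v$ supported on $\mathcal A$, identity (3) at the support $\mathcal A$ reads $\Phi(x^{\mathcal A}+v)=\mathcal E(\mathcal A)+v^\top R_{\mathcal A}^{-1}v$. By Cauchy–Schwarz, $v^\top R_{\mathcal A}^{-1}v\ge v_j^2/(R_{\mathcal A})_{jj}$, with equality for multiples of column $j$ of $R_{\mathcal A}$. Deleting $j$ imposes $v_j=-x_j^{\mathcal A}$, so it costs exactly $(x_j^{\mathcal A})^2/(R_{\mathcal A})_{jj}$. The algorithm's deletion is therefore at least as good as deleting $q$.

Now take $v=-x_qe^q+(c_h/\chi_h)e^h$, so that $x+v$ is supported on $\mathcal A\setminus\{q\}$. Since $c_q=x_q$ and $x_h=0$, identity (3) gives
$$\mathcal E(\mathcal A\setminus\{q\})\le\mathcal E(S)-\frac{2c_h^2}{\chi_h}+\chi_h\|v\|^2=\mathcal E(S)-\Gamma_h .$$
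The algorithm uses the largest score if it is positive and otherwise does nothing. Hence $\Delta_s\ge0$, and $\Delta_s\ge\Gamma_h$ for all $h\in\mathcal B_s\setminus S$. For these $h$, the bounds $1\le\chi_h\le1+\|u_q\|^2+\|u_h\|^2\le3$ and $x_q^2\le\|x\|^2/k$ give
$$\Delta_s\ge\frac{c_h^2}3-\frac3k\|x\|^2,$$
which implies (2). For $h\in S$, inequality (2) holds because $c_h=x_h$. ∎

### A.2 Comparison with a fixed sparse vector

**Proof of Lemma 3.2.** Put $T=\operatorname{supp}(y)$, $z=b-Uy$, $C=\|z\|^2+\frac{25}2\|y\|^2$, and $\mu_t=\mathbb E\,\mathcal E(S_t)$. Then $C>0$, and $\mu_0\ge\dots\ge\mu_k>0$ by Lemma 3.1.

Let $\beta(h)=\lceil\pi_1(h)/m\rceil$, so that $h\in\mathcal B_{\beta(h)}$. For $h\in T$, let $N_h\ge1$ count the $j\in T$ with $\beta(j)=\beta(h)$. Two distinct indices have the same value of $\beta$ with probability $\frac{m-1}{4km-1}\le\frac1{4k}$. Thus $\mathbb EN_h\le5/4$.

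Consider round $t$, with its vectors $x,r,c$ and decreases $\Delta_s$. Divide (2), with $s=\beta(h)$, by $N_h$ and sum over $h\in T$. There are at most $k$ terms, and the weights $1/N_h$ attached to any one $\Delta_s$ total at most one. Therefore
$$\sum_{h\in T}\frac{c_h^2}{N_h}\le10\|x\|^2+3\sum_{s=1}^{4k}\Delta_s. \tag{4}$$
Also $\mathbb E\sum_s\Delta_s=4k(\mu_t-\mu_{t+1})$, because $s_t$ is uniform and independent of the groups and $S_t$.

By (1), $\mu_t=\mathbb E\big[\langle z,r\rangle+\sum_{h\in T}y_hc_h\big]$. Apply Cauchy–Schwarz jointly over the coordinates and the probability space, which requires no independence. With (4) and (1), this gives
$$
\begin{aligned}
\mu_t^2&\le\mathbb E\Big[\|z\|^2+10\sum_{h\in T}N_hy_h^2\Big]\cdot\mathbb E\Big[\|r\|^2+\frac1{10}\sum_{h\in T}\frac{c_h^2}{N_h}\Big]\\
&\le C\Big(\mu_t+\frac{6k}5(\mu_t-\mu_{t+1})\Big).
\end{aligned}
$$
Divide by $C\mu_t^2$ and use $\mu_t\ge\mu_{t+1}\ge\mu_k$ to obtain
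$$\frac1C\le\frac1{\mu_k}+\frac{6k}5\Big(\frac1{\mu_{t+1}}-\frac1{\mu_t}\Big).$$
Averaging over $t=0,\dots,k-1$ yields $1/C\le(1+\frac65)/\mu_k$, as claimed. ∎

### A.3 Residual approximation and running time

**Proof of Theorem 3.3.** Let $y$ be an optimal $k$-sparse solution for $U$ with the fewest nonzero entries. The columns in its support are independent, since otherwise adding a kernel vector would remove an entry without changing $Uy$. As $Pb=0$,
$$\rho\|y\|\le\|PUy\|=\|P(Uy-b)\|\le\|Uy-b\|=f^\star .$$
In particular $f^\star>0$, for otherwise $y=0$ and $b=0$. Lemma 3.2 and $\rho\le1$ now give
$$\mathbb Ef(S_k)^2\le\frac{11}5\cdot\frac{27}2\Big(\frac{f^\star}\rho\Big)^2\le30\Big(\frac{f^\star}\rho\Big)^2 .$$
By Markov's inequality, one run has residual above $14f^\star/\rho$ with probability at most $30/196<1/6$. All $\lceil\log_6(1/\delta)\rceil$ runs do so with probability at most $\delta$.

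It remains to count operations, using $k\le\min\{n,d\}$. Normalization and grouping cost $O(nd)$. A run scores at most $3mk=O(d)$ candidates, each in $O(n)$ time. The initial inverse and the final least-squares fit cost $O(nk^2)$. An insertion updates the inverse by the block formula
$$R_{S\cup\{h\}}=\begin{pmatrix}R_S&0\\0&0\end{pmatrix}+\frac1a\begin{pmatrix}w\\-1\end{pmatrix}\begin{pmatrix}w\\-1\end{pmatrix}^{\!\top},$$
where $w=R_SU_S^\top u_h$, and $a=1+\|u_h\|^2-u_h^\top U_Sw$ is a positive Schur complement. The last column of $R_{S\cup\{h\}}$ determines $a$ and $w$. After reordering, the same formula read backwards therefore deletes any index. Each round thus updates the inverse, coefficients, and residual in $O(nk+k^2)$ time, and one run costs $O(nd+nk^2)$. ∎

## B Hardness of Approximation

Like the original reduction, this one starts from the following gap theorem (Feige, 1998; see Civril, 2013, Theorem 2.3). There is a rational $\gamma\in(0,1)$ such that, given nonempty sets $\mathcal C_1,\dots,\mathcal C_d\subseteq[\nu]$ and $2\le k\le d$, it is NP-hard to distinguish two cases:

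- **YES:** some $k$ of the sets partition $[\nu]$.
- **NO:** any $k$ of the sets leave at least $\gamma\nu$ elements uncovered.

**Proof of Theorem 3.4.** Fix a positive integer $M$ such that $4t\alpha(t)<\sqrt\gamma$ for $0<t\le2/M$. Replace each element by $4M^2\nu$ copies. The universe now has size $N=(2M\nu)^2$, and set $j$ has size $t_j\ge M^2+1$. Define the integers
$$L_j=\Big\lceil\sqrt{(M^2+1)t_j}\Big\rceil,\qquad p_j=L_j^2-M^2t_j .$$
They satisfy $t_j\le p_j\le t_j+2\sqrt{(M^2+1)t_j}+1\le4t_j$.

Create one row for each element and $p_j$ private rows for each set $j$. Column $u_j$ equals $M/L_j$ on the elements of set $j$, equals $1/L_j$ on its private rows, and vanishes elsewhere. The response $b$ equals $1/\sqrt N$ on the element rows and vanishes elsewhere. These are rational unit vectors, and the instance has polynomial size.

The projection $P$ leaves private coordinates unchanged, and $p_j/L_j^2\ge1/(M^2+1)$. Hence $\|PUv\|\ge\|v\|/(2M)$ for all $v$. So $U$ has full column rank and $\rho\ge1/(2M)$.

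In the YES case, put $y_j=L_j/(M\sqrt N)$ on the sets of the partition and $y_j=0$ elsewhere. Then $Uy$ agrees with $b$ on the element rows. Summing over the partition gives
$$\|Uy-b\|^2=\sum_j\frac{p_j}{M^2N}\le\frac4{M^2},\qquad\|y\|^2\ge\sum_j\frac{t_j}N=1 .$$
Thus $\rho\le\rho\|y\|\le\|P(Uy-b)\|\le2/M$ and $f^\star\le2/M\le4\rho$. With probability at least $2/3$, the assumed algorithm returns a support with residual at most $4\rho\,\alpha(\rho)<\sqrt\gamma$.

In the NO case, every support of size at most $k$ misses at least $\gamma N$ element rows, so its squared residual is at least $\gamma$. The squared residual of the returned support can be computed exactly in polynomial time. Comparing it with $\gamma$ distinguishes the two cases, and hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
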